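# Complexity Certification of a Splitting Method for Linear Model Predictive Control from the Problem Dimensions Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A splitting method for linear model predictive control (MPC) is proposed whose iteration count can be certified from the state dimension $n$, the horizon $N$ and the accuracy alone. The dynamics may be time-varying, the stage costs are convex, and the stage constraints are compact convex sets, scaled to lie in the unit ball. An iteration consists of two linear-quadratic solves with a factorization fixed off-line and one proximal step per stage. For every feasible initial state,

$$O\big(\varepsilon^{-1}\sqrt n\,\log^{3/2}N\,\log(N/\eta)\big)$$

iterations return a trajectory of the system that is, at every stage, within $\varepsilon$ of a sequence that satisfies the constraints and is optimal up to a fraction $\eta$ of the cost range. Lagrange multipliers need not be bounded, or even exist. For time-invariant systems with positive definite quadratic cost and a terminal equality constraint, no preconditioning is needed, the cost bound holds for the trajectory itself, and the constraint violation at each fixed stage has a bound independent of the horizon. Finally, we give an example on which the fast alternating minimization algorithm (FAMA), with any fixed constraint scaling, needs order $\sqrt N$ iterations, while the proposed method needs $O(\log^3N)$.

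## I. Introduction

A predictive controller can be deployed under a hard deadline only if its on-line effort is bounded in advance, for all states that it may encounter. First-order methods are attractive for this purpose, since their iterations are simple and all factorizations can be computed off-line.

The fast gradient method was certified for input constraints in [18], and dual methods for state constraints in [5] and [15]. Pu, Zeilinger and Jones [16] treated polytopic and second-order cone constraints with FAMA, and proposed a preconditioner for it. The dual certificates are proportional to the size of an optimal multiplier. This size has to be bounded over all initial states, by mixed-integer programming, sum of squares relaxations, sampling or a Slater margin. With conic constraints, a multiplier may not exist on the boundary of the feasible set. The computational approaches in [1] and [17] likewise analyze one parametric problem at a time.

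Certificates that depend only on dimensions are known, but they grow polynomially with the horizon. The interior-point method in [23] takes order $\sqrt N\log(N/\varepsilon)$ Newton steps, each with a new factorization. In [4], the total time for problems of small treewidth is made nearly linear, but the number of steps keeps the square root. Ellipsoidal rounding [14] gives first-order methods for symmetric problems whose iteration count is also proportional to the square root of the number of variables.

In this paper, we show that at moderate accuracy the horizon need only enter through its logarithm. The idea is to measure errors by their peak over time instead of their energy. The main contributions are:

- **Step-size rule:** Each stage has its own non-decreasing step size. The multipliers then disappear from the complexity bound, which depends on the dynamics only through a peak gain $\alpha$ of the linear-quadratic step (Theorem 3.1).
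- **Preconditioning:** Every time-varying linear system admits scalar stage weights, computable in polynomially many arithmetic operations, for which $\alpha=O(\sqrt n\log^{3/2}N)$ (Theorem 4.3). The constraint sets are not modified.
- **Complexity bound:** For convex costs and bounded convex constraints, this gives an explicit certificate, valid on the whole feasible set (Theorem 5.1).
- **Time-invariant systems:** With positive definite quadratic cost and a terminal equality constraint, the unweighted step already satisfies $\alpha\le5+16n^2$ for every horizon (Lemma 5.4 and Theorem 5.5).

To our knowledge, no earlier certificate is independent of the system matrices, polynomial in $n$ and polylogarithmic in $N$. The price is a dependence on $1/\varepsilon$ instead of $\log(1/\varepsilon)$. For short horizons or high accuracy, the bound in [23] is smaller. All results assume exact arithmetic, and no numerical study is reported.

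Several ideas are borrowed. Projections with small $\ell_\infty$ norm serve as preconditioners for maximum flow in [12], and are built from convex combinations of electrical flows in [6], using the localization theorem of [19]. Those results concern graphs. Sherman [21] obtained the rate $1/\varepsilon$ for $\ell_\infty$ regression by coupling the primal metric to the dual iterate, see also [8]. Our iteration combines this coupling with the primal-dual method of [3] and a step-size rule resembling that of [7]. The preconditioner is a multiscale relative of the Kadec–Snobar bound [10] and of the rounding algorithm in [13]. Section V-B uses displacement structure [11] and the Hankel argument of Boyd and Doyle [2].

## II. Preliminaries

### A. Notation

Sequences $v=(v_0,\dots,v_{N-1})$ have one vector per stage, and $N\ge2$. We write $|\cdot|$ for the Euclidean norm of a stage vector, $\|\cdot\|$ for the Euclidean norm of a sequence or the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. For $w\in\mathbb R^N$, we set $wv=(w_tv_t)_t$ and $w(I)=\sum_{t\in I}w_t$. For positive $w$, we set $\|v\|_w^2=\sum_tw_t|v_t|^2$. The all-ones vector is $\mathbf 1$, the $s$-th unit vector is $\mathbf 1_s$, and $L=\lceil\log_2N\rceil$.

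### B. The MPC problem

*Problem 2.1:*

$$\begin{aligned}\min\quad&J(z)=\sum_{t=0}^{N-1}\ell_t(z_t)\\ \text{s.t.}\quad&x_0=\bar x,\qquad x_{t+1}=A_tx_t+B_tu_t+b_t,\\&z_t=C_tx_t+D_tu_t+c_t\in\mathcal Z_t,\qquad t=0,\dots,N-1 .\end{aligned}$$

Here $x_t\in\mathbb R^n$, and the input and output dimensions are arbitrary. A terminal cost and a terminal set are represented by the last stage.

*Assumption 2.2:*

- Each $\mathcal Z_t$ is non-empty, closed, convex and contained in the unit ball.
- Each $\ell_t$ is real-valued, convex and non-negative on $\mathcal Z_t$.

For bounded sets this is a normalization, since affine changes of the outputs can be absorbed in $C_t,D_t,c_t$. It fixes the scale on which errors are measured.

Let $\mathcal Z=\prod_t\mathcal Z_t$, and let $\mathcal T$ be the affine set of output sequences that the system can generate from $\bar x$. Its direction space $\mathcal S$ is obtained by setting $\bar x$, $b_t$ and $c_t$ to zero. The problem is to minimize $J$ over $\mathcal T\cap\mathcal Z$. Its optimal value is denoted by $J^\star$.

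### C. Dominated projections

Let $\Pi$ be a linear projection onto $\mathcal S$, and let $E=I-\Pi$. For any $z\in\mathcal T$, define

$$P(y)=z+\Pi(y-z)\in\mathcal T,\qquad e(y)=y-P(y)=E(y-z).$$

These maps do not depend on the choice of $z$. If $\Pi=\Pi_w$ is orthogonal for $\|\cdot\|_w$, then $P(y)$ solves a linear-quadratic tracking problem without inequality constraints.

*Definition 2.3:* Let $\alpha>0$, and let $M\in\mathbb R^{N\times N}$ be non-negative with row sums at most one. The projection $\Pi$ is *$(\alpha,M)$-dominated* if

$$|(Ev)_s|^2\le\alpha^2\sum_tM_{st}|v_t|^2\qquad\text{for all }v\text{ and }s. \tag{1}$$

In particular, the peak-to-peak gain of $E$ is then at most $\alpha$.

## III. Theoretical Properties of the Splitting Method

In this section, we state the method and bound its error in terms of $\alpha$. Only the fact that $\mathcal T$ is affine is used.

---

**Algorithm 1** Splitting method with non-decreasing step sizes

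**Require:** An $(\alpha,M)$-dominated projection, an iteration count $K$, a tolerance $\delta>0$, and $\pi_t>0$ with $\sum_t\pi_t\le1$. Initialize $y^0\in\mathcal Z$, $e^0=e(y^0)$, $\lambda^0=0$ and $\tau^1=K\delta\pi/(2\alpha^2)$.

**for** $k=1,\dots,K$ **do**

1. $g^k=E^T(\lambda^{k-1}+\tau^ke^{k-1})$ and $d^k=\alpha^2M^T\tau^k$
2. $y_t^k=\operatorname{argmin}_{y\in\mathcal Z_t}\ \ell_t(y)+\langle g^k_t,y\rangle+\frac12d_t^k|y-y_t^{k-1}|^2$ for all $t$
3. $e^k=y^k-P(y^k)$
4. $\lambda^k=\lambda^{k-1}+\tau^ke^k$
5. $\tau_t^{k+1}=\max\{\tau_t^k,\ |\lambda_t^k|/(3\alpha)\}$ for all $t$

**end for**

**Return** $\bar y=\frac1K\sum_{k=1}^Ky^k$ and $\bar z=P(\bar y)$.

---

*Theorem 3.1:* Let Assumption 2.2 hold and let $\mathcal T\cap\mathcal Z$ be non-empty. Then $\bar y\in\mathcal Z$, $\bar z\in\mathcal T$, $J(\bar y)\le J^\star+\delta$, and for every stage $t$

$$|\bar z_t-\bar y_t|\le\frac\alpha K\left(5+4\ln\frac{2+J^\star/\delta}{\pi_t}\right). \tag{2}$$

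*Proof:* The two inclusions hold by construction. Let $z^\star$ be an optimizer, so that $e^k=E(y^k-z^\star)$. By (1), the quadratic forms

$$q_s(v)=\alpha^2\sum_tM_{st}|v_t|^2-|(Ev)_s|^2$$

are positive semi-definite. We denote the associated bilinear forms by $q_s(\cdot,\cdot)$ and set $q_s^k=q_s(z^\star-y^k)$. All stages of $y^k$ and $z^\star$ lie in the unit ball, so

$$0\le q_s^k\le4\alpha^2,\qquad|e_s^k|\le2\alpha. \tag{3}$$

We first derive an energy inequality. Let $\Delta=y^k-y^{k-1}$. Optimality in Step 2 gives

$$J(y^k)-J^\star\le\langle g^k+d^k\Delta,\ z^\star-y^k\rangle .$$

By Step 4, $g^k=E^T(\lambda^k-\tau^kE\Delta)$. Hence

$$J(y^k)-J^\star+\langle\lambda^k,e^k\rangle\le\sum_s\tau_s^k\,q_s(\Delta,z^\star-y^k)\le\frac12\sum_s\tau_s^k\,(q_s^{k-1}-q_s^k), \tag{4}$$

where the last step uses $q_s(\Delta)\ge0$. The step sizes are non-decreasing. Summation by parts and (3) therefore bound the sum of the right-hand sides over $k=1,\dots,K$ by $2\alpha^2\sum_s\tau_s^K$.

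On the left-hand side, Step 4 gives $\langle\lambda_s^k,e_s^k\rangle\ge(|\lambda_s^k|^2-|\lambda_s^{k-1}|^2)/(2\tau_s^k)$. Whenever $\tau_s^{k+1}>\tau_s^k$, we have $|\lambda_s^k|=3\alpha\tau_s^{k+1}$. It follows that

$$\sum_{k=1}^K\langle\lambda_s^k,e_s^k\rangle\ge\sum_{k=1}^{K-1}\frac{|\lambda_s^k|^2}2\Big(\frac1{\tau_s^k}-\frac1{\tau_s^{k+1}}\Big)\ge\frac92\alpha^2(\tau_s^K-\tau_s^1).$$

Thus every increase of a step size gains more on the left of (4) than it costs on the right, and

$$\sum_{k=1}^K\big(J(y^k)-J^\star\big)+\frac52\alpha^2\sum_s(\tau_s^K-\tau_s^1)\le2\alpha^2\sum_s\tau_s^1\le K\delta. \tag{5}$$

Convexity now yields $J(\bar y)\le J^\star+\delta$. Since $J(y^k)\ge0$, inequality (5) also yields

$$\frac{\tau_t^K}{\tau_t^1}\le1+\frac45\,\frac{1+J^\star/\delta}{\pi_t}\le\frac{2+J^\star/\delta}{\pi_t}. \tag{6}$$

It remains to bound the residual. Step 5 ensures $|\lambda_t^{k-1}|\le3\alpha\tau_t^k$, so $|\lambda_t^k|\le5\alpha\tau_t^k$ by (3). The ratios $\rho_k=\tau_t^{k+1}/\tau_t^k$ therefore lie in $[1,5/3]$. Since $e(\cdot)$ is affine,

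$$K(\bar y_t-\bar z_t)=\sum_{k=1}^K\frac{\lambda_t^k-\lambda_t^{k-1}}{\tau_t^k}=\frac{\lambda_t^K}{\tau_t^K}+\sum_{k=1}^{K-1}\lambda_t^k\Big(\frac1{\tau_t^k}-\frac1{\tau_t^{k+1}}\Big).$$

The norm of this vector is at most $5\alpha+3\alpha\sum_{k<K}(\rho_k-1)$. On $[1,5/3]$ we have $3(\rho-1)\le4\ln\rho$, by concavity and inspection of the endpoints. The norm is thus at most $5\alpha+4\alpha\ln(\tau_t^K/\tau_t^1)$, and (6) gives (2). ■

## IV. Preconditioning

We now choose weights $w$ for which $\Pi_w$ is dominated with a small constant. The only property of the dynamics that we use is that a time interval interacts with the rest of the horizon through two states.

### A. Domination of weighted projections

Split $\{0,\dots,N-1\}$ into two consecutive halves whose sizes differ by at most one, and repeat until single stages remain. Sums over $I$ below run over all resulting intervals except the full horizon, and $I'$ denotes the sibling of $I$. Every stage $s$ lies in at most $L$ of these intervals. Their siblings partition the set of stages other than $s$.

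Let $\mathcal S_I$ consist of the restrictions to $I$ of the elements of $\mathcal S$. Let $\mathcal S_I^0\subseteq\mathcal S_I$ consist of the restrictions of those elements that vanish outside $I$.

*Lemma 4.1:* The number $r_I=\dim\mathcal S_I-\dim\mathcal S_I^0$ is at most $2n$.

*Proof:* Let $I=\{a,\dots,b-1\}$. Among the state and input sequences that generate $\mathcal S$, those with $x_a=x_b=0$ form a subspace of codimension at most $2n$. Such a sequence still satisfies the homogeneous dynamics after it is set to zero outside $I$. Its output on $I$ therefore lies in $\mathcal S_I^0$. ■

Let the columns of $U$ be a basis of $\mathcal S_I^0$. Let the columns of $V$ be an orthonormal basis of its Euclidean orthogonal complement in $\mathcal S_I$. Let $W$ denote multiplication by $w$ on $I$, and define

$$H=V-U(U^TWU)^{-1}U^TWV,\qquad\Sigma_I(w)=H^TWH .$$

Empty matrices are omitted, and an empty determinant equals one. The range of $H$ is the $w$-orthogonal complement of $\mathcal S_I^0$ in $\mathcal S_I$, and

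$$\xi^T\Sigma_I(w)\xi=\min_\zeta\|V\xi+U\zeta\|_w^2 .$$

The eigenvalues of $\Sigma_I(w)$ thus lie between $\min_tw_t$ and $\max_tw_t$. With $H_s$ denoting the block row of $H$ at stage $s\in I$, set

$$\beta_{s,I}=\operatorname{tr}\big(H_s\Sigma_I^{-1}H_s^T\big),\qquad F_s(w)=\sum_{I\ni s}w(I')\,\beta_{s,I}.$$

By definition,

$$\sum_{s\in I}w_s\beta_{s,I}=r_I. \tag{7}$$

*Lemma 4.2:* For every positive $w$, the projection $\Pi_w$ is $(\alpha,M)$-dominated with

$$\alpha^2=(L+1)\big(1+\max_sF_s(w)\big),$$

$$M_{ss}=\frac1{L+1},\qquad M_{st}=\frac{w_t}{(L+1)\,w(I')}\quad\text{for }s\in I,\ t\in I'.$$

*Proof:* The row sums of $M$ are at most one. Fix $s$, and write $v=v^{\{s\}}+\sum_{I\ni s}v^{I'}$, where each term equals $v$ on the indicated set and zero elsewhere. Since $E$ is a $w$-orthogonal projection, $|(Ev^{\{s\}})_s|\le|v_s|$.

For $I\ni s$, let $z=\Pi_wv^{I'}$. The difference $z-v^{I'}$ is $w$-orthogonal to $\mathcal S$, and $v^{I'}$ vanishes on $I$. The restriction of $z$ to $I$ is therefore $w$-orthogonal to $\mathcal S_I^0$, so it equals $H\xi$ for some $\xi$. Consequently,

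$$|(Ev^{I'})_s|^2=|H_s\xi|^2\le\beta_{s,I}\,\xi^T\Sigma_I\xi\le\beta_{s,I}\|z\|_w^2\le\beta_{s,I}\|v^{I'}\|_w^2 .$$

The triangle and Cauchy–Schwarz inequalities give

$$|(Ev)_s|^2\le(1+F_s)\Big(|v_s|^2+\sum_{I\ni s}\frac{\|v^{I'}\|_w^2}{w(I')}\Big),$$

which implies (1). ■

### B. Computation of the weights

By (7), the $w$-weighted average of the numbers $F_s$ is at most $2nL$. Algorithm 2 shifts weight until all of them are small.

---

**Algorithm 2** Off-line computation of the stage weights

**Require:** Initialize $w=2\cdot\mathbf 1$.

**while** some stage $s$ satisfies $F_s(w)>4nL(2+\ln2N)$ **do**

$\qquad w\leftarrow w+(\mathbf 1+N\mathbf 1_s-w)/(12N^2)$

**end while**

---

*Theorem 4.3:* For arbitrary matrices $A_t,B_t,C_t,D_t$, Algorithm 2 stops after at most $96N^2\ln2N$ steps. The resulting $\Pi_w$ is $(\alpha,M)$-dominated with

$$\alpha\le\sqrt{7n(L+1)^3}. \tag{8}$$

*Proof:* Set $r=2n$ and $\Lambda=\ln2N$. The iterates remain in the simplex $\mathcal W=\{w\ge\mathbf 1:\sum_tw_t=2N\}$. Consider the potential

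$$\Psi(w)=\sum_Iw(I')\,\phi_I(w),\qquad\phi_I(w)=\ln\det\frac{\Sigma_I(w)}{w(I')} .$$

On $\mathcal W$, both $w(I')$ and the eigenvalues of $\Sigma_I$ lie in $[1,2N]$, so $|\phi_I|\le r\Lambda$. Moreover, $\sum_Iw(I')\le2NL$. Hence $|\Psi|\le2NLr\Lambda$.

We need the derivatives of $\Sigma=\Sigma_I$ along a line in $w$. The range of $\dot H$ lies in that of $U$, and $U^TWH=0$. Differentiating this identity gives $\dot H=-U(U^TWU)^{-1}U^T\dot WH$, and thus

$$\dot\Sigma=H^T\dot WH,\qquad\ddot\Sigma=-2H^T\dot WU(U^TWU)^{-1}U^T\dot WH. \tag{9}$$

In particular, $\partial_t\ln\det\Sigma_I=\beta_{t,I}$ for $t\in I$. It follows that

$$\partial_t\Psi=F_t+\sum_{I:\,t\in I'}(\phi_I-r_I),\qquad F_t-Lr(\Lambda+1)\le\partial_t\Psi\le F_t+Lr\Lambda .$$

Suppose that a step is taken at stage $s$, so that $F_s>Lr(4+2\Lambda)$. Its direction is $h=N\mathbf 1_s-(w-\mathbf 1)$. We have $\sum_t(w_t-1)=N$, and $\sum_tw_tF_t\le2NLr$ by (7). Therefore

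$$\nabla\Psi^Th\ge N\big(F_s-Lr(\Lambda+1)\big)-2NLr-NLr\Lambda\ge NLr. \tag{10}$$

Next, we bound the curvature on the segment from $w$ to $w+h$. This segment lies in $\mathcal W$, and $|h_t|\le N$. Thus $-NW\preceq\dot W\preceq NW$ along it. Using $U(U^TWU)^{-1}U^T\preceq W^{-1}$ in (9), we obtain

$$-N\Sigma\preceq\dot\Sigma\preceq N\Sigma,\qquad\ddot\Sigma\succeq-2N^2\Sigma .$$

The function $f=\ln\det\Sigma$ then satisfies $|\dot f|\le Nr$ and $\ddot f\ge-3N^2r$. The function $\omega=w(I')$ is affine with $|\dot\omega|\le N\omega$. The second derivative of $\omega\phi_I=\omega f-r_I\omega\ln\omega$ is

$$2\dot\omega\dot f+\omega\ddot f-r_I\dot\omega^2/\omega\ge-6N^2r\omega .$$

Summing over $I$ gives $\ddot\Psi\ge-12N^3Lr$. Together with (10), a step of length $\gamma=1/(12N^2)$ increases $\Psi$ by at least

$$NLr\gamma-6N^3Lr\gamma^2=\frac{Lr}{24N}.$$

The range of $\Psi$ is at most $4NLr\Lambda$, which proves the bound on the number of steps. At termination, Lemma 4.2 gives $\alpha^2\le(L+1)(1+4nL(2+\Lambda))$. Since $2+\Lambda\le1.7(L+1)$, inequality (8) follows. ■

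*Remark 4.4:* The factor $\sqrt n$ cannot be removed, by a classical example [22]. Let $N=2n$ be a power of two, and let $O$ be the Sylvester–Hadamard matrix divided by $\sqrt N$. Its eigenspace for the eigenvalue one has dimension $n$. It is the space $\mathcal S$ of a system with scalar outputs that stores $u_0\in\mathbb R^n$ in its state. Any projection onto it satisfies

$$n=\operatorname{tr}(O\Pi)\le\sqrt N\max_s\sum_t|\Pi_{st}|,$$

and hence $\alpha\ge\sqrt{n/2}-1$.

*Remark 4.5:* The weights do not depend on $\bar x$, $b_t$, $c_t$, $\ell_t$ or $\mathcal Z_t$. These may change on-line, subject to Assumption 2.2. Since $E^Tv=wE(w^{-1}v)$, Steps 1 and 3 of Algorithm 1 each require one Riccati sweep with stored gains, using generalized inverses in singular cases. The product $M^T\tau$ takes $O(N)$ operations, through partial sums over the intervals. Step 2 decouples over the stages. For $\ell_t(y)=\frac12|y|^2$, it is a projection onto $\mathcal Z_t$.

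## V. Complexity Bounds for MPC

### A. Time-varying systems

The preceding results combine into a certificate that involves no problem data.

*Theorem 5.1:* Consider Problem 2.1 under Assumption 2.2. Let $\varepsilon,\eta\in(0,1]$, and let $\bar J>0$ be an upper bound for $J$ on $\mathcal Z$. Run Algorithm 1 with the weights of Algorithm 2, $\pi_t=1/N$, $\delta=\eta\bar J$ and

$$K=\left\lceil\frac{\sqrt{7n(L+1)^3}}{\varepsilon}\Big(5+4\ln\frac{3N}\eta\Big)\right\rceil. \tag{11}$$

For every feasible initial state, $\bar z$ is a trajectory of the system, $\bar y$ satisfies all stage constraints, and

$$\max_t|\bar z_t-\bar y_t|\le\varepsilon,\qquad J(\bar y)\le J^\star+\eta\bar J. \tag{12}$$

If $\ell_t$ is $G_t$-Lipschitz on the ball of radius two, then also

$$J(\bar z)\le J^\star+\eta\bar J+\varepsilon\sum_tG_t .$$

*Proof:* Insert (8) and $2+J^\star/\delta\le3/\eta$ into Theorem 3.1. The last claim follows from (12). ■

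In particular, if the first inequality in (12) fails after $K$ iterations, then the problem is infeasible.

*Corollary 5.2:* Suppose in addition that every $\mathcal Z_t$ contains the ball of radius $\rho>0$ about the origin. Let $\gamma\in(0,1)$, and suppose that the problem with the sets $(1-\gamma)\mathcal Z_t$ is feasible. Apply Theorem 5.1 to this tightened problem with $\varepsilon=\gamma\rho$. Then $\bar z$ satisfies the dynamics and the original constraints exactly. The cost bounds hold with the tightened optimal value.

*Proof:* We have $\bar z_t\in(1-\gamma)\mathcal Z_t+\gamma\mathcal Z_t=\mathcal Z_t$. ■

By John's theorem [9], a compact convex set with non-empty interior in $\mathbb R^p$ has an affine image between the balls of radii $1/p$ and $1$. Thus $\rho$ can also be bounded by dimensions alone. An ellipsoidal constraint is mapped exactly onto the unit ball, however eccentric it is.

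### B. Time-invariant systems

For time-invariant systems we can use the projection defined by the cost itself, as in the second splitting of [16].

*Problem 5.3:*

$$\begin{aligned}\min\quad&J(z)=\tfrac12\|z\|^2\\ \text{s.t.}\quad&x_0=\bar x,\qquad x_{t+1}=Ax_t+Bu_t,\qquad x_N=0,\\&z_t=Q^{1/2}\begin{bmatrix}x_t\\u_t\end{bmatrix}\in\mathcal Z_t,\qquad t=0,\dots,N-1 .\end{aligned}$$

Here $u_t\in\mathbb R^m$ and $Q\succ0$. The sets $\mathcal Z_t$ satisfy Assumption 2.2, which for bounded constraints is achieved by multiplying $Q$ by a constant. In this subsection, $\mathcal T$ and $\mathcal S$ include the condition $x_N=0$, and $\Pi$ is the Euclidean projection onto $\mathcal S$.

*Lemma 5.4:* For all $A$, $B$ and $Q\succ0$, the projection $\Pi$ is $(\alpha,M)$-dominated with

$$\alpha\le5+2n\min\{8n,\ 1+\ln N\}.$$

The product $M^T\tau$ can be evaluated by four scalar convolutions.

*Proof:* Let $\mathcal S^-$ and $\mathcal S^+$ be the subspaces of $\mathcal S$ on which $z_0=0$ and $z_{N-1}=0$, respectively. Let $R$ be the delay, $(Rv)_t=v_{t-1}$ with $(Rv)_0=0$. By time invariance, $R$ maps $\mathcal S^+$ isometrically onto $\mathcal S^-$. Both subspaces have the same codimension $p$ in $\mathcal S$. Since $\mathcal S^-$ is defined by $u_0=0$, we have $p\le m$.

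Let $X$ and $Y$ have $p$ orthonormal columns spanning the orthogonal complements of $\mathcal S^-$ and $\mathcal S^+$ in $\mathcal S$. Denote their block rows by $X_t$ and $Y_t$, taken to be zero for $t<0$. Then $\Pi-XX^T=R(\Pi-YY^T)R^T$. Iterating this identity and using $R^N=0$ gives

$$\Pi_{st}=\sum_{j\ge0}X_{s-j}X_{t-j}^T-\sum_{j\ge1}Y_{s-j}Y_{t-j}^T. \tag{13}$$

Define

$$\sigma_X=\sum_tt\,\|X_t\|_F^2,\qquad\sigma_Y=\sum_t(N-1-t)\|Y_t\|_F^2 .$$

Taking the trace in (13) gives $\dim\mathcal S=Np-\sigma_X-\sigma_Y$. The terminal condition imposes at most $n$ equations on the inputs, so $\dim\mathcal S\ge Nm-n$. We conclude that

$$\sigma_X+\sigma_Y\le n. \tag{14}$$

We next bound $\nu_X=\sum_t\|X_t\|$. Since $\|X_0\|\le1$, the Cauchy–Schwarz inequality gives $\nu_X\le1+\sqrt{\sigma_X(1+\ln N)}$.

For a bound without $N$, consider the block Hankel matrix $\mathcal H=(X_{1+i+j})_{0\le i,j<l}$ with $l=\lfloor N/2\rfloor$. Each of its columns is the output of a solution of the dynamics on a window of $l$ stages inside $\{1,\dots,N-1\}$. This output is orthogonal to the outputs of all solutions on that window with zero state at both ends, because their extensions by zero lie in $\mathcal S^-$. By time invariance, these conditions define the same subspace for every window. Its dimension is at most $2n$, so $\operatorname{rank}\mathcal H\le2n$.

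The block $X_t$ occurs at most $t$ times in $\mathcal H$, so $\|\mathcal H\|_F^2\le\sigma_X$. The nuclear norm of $\mathcal H$ is therefore at most $\sqrt{2n\sigma_X}$. It bounds the sum of the spectral norms of the diagonal blocks, which are the $X_t$ with odd $t$. The matrix $(X_{2+i+j})$ with $l=\lfloor(N-1)/2\rfloor$ treats even $t\ge2$ in the same way. Hence $\nu_X\le1+2\sqrt{2n\sigma_X}$.

The same arguments apply to $\nu_Y=\sum_t\|Y_t\|$, with windows inside $\{0,\dots,N-2\}$ read backwards. Writing $\kappa=\min\{8n,1+\ln N\}$, we obtain from (14)

$$\nu_X^2+\nu_Y^2\le2(1+\kappa\sigma_X)+2(1+\kappa\sigma_Y)\le4+2n\kappa .$$

Finally, let $\Gamma$ be the identity matrix plus the matrix with entries

$$\sum_{j\ge0}\|X_{s-j}\|\,\|X_{t-j}\|+\sum_{j\ge1}\|Y_{s-j}\|\,\|Y_{t-j}\| .$$

By (13), $\|E_{st}\|\le\Gamma_{st}$. The row sums of $\Gamma$ are at most $\alpha:=1+\nu_X^2+\nu_Y^2$. The Cauchy–Schwarz inequality gives (1) with $M=\Gamma/\alpha$. Each of the two sums defining $\Gamma$ is a product of two Toeplitz matrices, which proves the last claim. ■

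Let $z^\circ=P(0)$ be the optimizer without the stage constraints, and let $J^\circ=J(z^\circ)$.

*Theorem 5.5:* Let Problem 5.3 be feasible, and let $\eta\in(0,1]$. Run $K$ iterations of Algorithm 1 with the projection of Lemma 5.4 and the stage costs $\frac12|y-z_t^\circ|^2$. Then $\bar z$ satisfies the dynamics and the terminal constraint, and $J(\bar z)\le J^\star+\delta$. Moreover, the following holds.

(i) Let $\bar J>0$ be any upper bound for $J^\star$. With $\delta=\eta\bar J$ and $\pi_t=1/((t+1)(t+2))$, we have for every horizon $N$ and every stage $t$

$$\operatorname{dist}(\bar z_t,\mathcal Z_t)\le\frac{5+16n^2}K\Big(5+4\ln\frac{3(t+1)(t+2)}\eta\Big).$$

(ii) Let every $\mathcal Z_t$ contain the ball of radius $\rho>0$ about the origin. If $J^\circ\le\rho^2/2$, then $z^\circ$ is optimal. Otherwise, $\delta=\eta J^\circ$ and $\pi_t=1/N$ give $J(\bar z)\le(1+\eta)J^\star$ and

$$\max_t\operatorname{dist}(\bar z_t,\mathcal Z_t)\le\frac{5+2n(1+\ln N)}K\Big(5+4\ln\frac{3N^2}{\eta\rho^2}\Big).$$

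*Proof:* Let $\tilde J(y)=\frac12\|y-z^\circ\|^2$. Since $z^\circ$ is orthogonal to $\mathcal S$, we have $\tilde J=J-J^\circ$ on $\mathcal T$. The modified problem thus has the optimal value $J^\star-J^\circ$. Since $\bar z-z^\circ=\Pi(\bar y-z^\circ)$, Theorem 3.1 gives

$$J(\bar z)-J^\circ=\tilde J(\bar z)\le\tilde J(\bar y)\le J^\star-J^\circ+\delta .$$

Claim (i) follows from (2) and Lemma 5.4.

For (ii), the inequality $J^\circ\le\rho^2/2$ implies $|z_t^\circ|\le\rho$ for all $t$, so $z^\circ$ is feasible and hence optimal. In the other case, $J^\circ\le J^\star\le N/2$ gives $\delta\le\eta J^\star$ and $J^\star/\delta\le N/(\eta\rho^2)$. We then apply (2) and Lemma 5.4 again. ■

*Remark 5.6:* The tightening of Corollary 5.2 also applies here. For a time-invariant constraint set, an admissible plan obtained in this way can be used in the suboptimal MPC scheme of [20]. The shifted previous plan is kept whenever the new one is inadmissible or more expensive. In the nominal closed loop, the constraints then hold at all times and the total cost is at most that of the first plan.

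## VI. Example

This section shows that the gain over FAMA is not an artifact of its analysis, and that it cannot be recovered by scaling the constraints off-line.

Let $q=\lceil16\ln N\rceil$, and choose unit vectors $f_1,\dots,f_{N-1}\in\mathbb R^q$ with $f_s^Tf_t\le1/2$ for $s\ne t$. Such vectors exist: for independent normalized sign vectors, Hoeffding's inequality bounds the probability that a given pair fails by $e^{-q/8}\le N^{-2}$.

The state is $(\xi,v)\in\mathbb R^{q+1}$, where $\xi$ is constant and $v$ stores the only input $u_0\in\mathbb R$. The cost is $\frac12u_0^2$, and the constraints are

$$z_0=u_0\in[-1,1],\qquad z_t=\tfrac12(f_t^T\xi-v_t)\in[-1,\tfrac14],\quad t\ge1 .$$

Assumption 2.2 holds. Every initial state with $\xi=f_s$ is feasible, with optimal input $u_0=1/2$.

*Proposition 6.1:* Apply cold-started FAMA to the condensed form of this problem [16, Problem 4.1], with any positive scaling of the inequalities that is independent of the initial state. Then there is a feasible initial state for which every iterate with $k(k+1)\le N-1$ has an output at distance at least $1/8$ from its constraint set. In contrast, for fixed $\varepsilon$ and $\eta$, the certificate (11) is $O(\log^3N)$.

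*Proof:* FAMA is the accelerated projected gradient method on the dual problem, with momentum coefficients $\theta_k\in[0,1]$. A scaling assigns a step size $\tau_t$ to the inequality $u_0\ge f_t^T\xi-1/2$. The constraint matrix has a single column and the cost has convexity modulus one. The step-size condition of FAMA therefore implies $\sum_t\tau_t\le1$. Choose $s$ with $\tau_s\le1/(N-1)$, and let $\xi=f_s$.

As long as the extrapolated input lies in $[0,1/2]$, all other inequalities hold and their multipliers remain zero. The input then equals the multiplier $\mu$ of inequality $s$. Starting from $\mu^0=\hat\mu^1=0$, it evolves according to

$$\mu^k=\hat\mu^k+\tau_s(\tfrac12-\hat\mu^k),\qquad\hat\mu^{k+1}=\mu^k+\theta_k(\mu^k-\mu^{k-1}).$$

For $k(k+1)\le N-1$, induction gives $0\le\mu^k-\mu^{k-1}\le k\tau_s/2$ and

$$0\le\hat\mu^k\le\mu^k\le k(k+1)\tau_s/4\le1/4 .$$

Hence $z_s\ge3/8$ for all these iterates. The last claim follows from (11) with $n=q+1$. ■
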